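# One line and $n$ points, without milestones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gärtner, Tschirschnitz, Welzl, Solymosi and Valtr showed that a randomized pivoting process on one line and $n$ points in general position in the plane makes an expected number of $O((\log n)(1+\log m))$ pivots, where $m$ is the number of points on the smaller side of the line. We give a short proof, with the explicit bound $12H_n(1+H_m)$. It assigns a weight to each pivot and sums the weights as one would in dimension one. The same count gives their linear bound for the slow variant of the process. We also include a short example with a matching lower bound of order $\log^2 n$.

**Keywords:** Random-Edge, simplex algorithm, directed random walk, grid orientation.

## 1 Introduction

Consider a vertical line $\ell$ and a set $S$ of $n$ points in the plane, $n_{\mathrm L}\ge 1$ of them to the left of $\ell$ and $n_{\mathrm R}\ge 1$ to the right. Put $m=\min\{n_{\mathrm L},n_{\mathrm R}\}$. We assume *general position* throughout: no three points are collinear, and $\ell$ contains neither a point of $S$ nor a crossing of two segments spanned by $S$.

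An *edge* consists of a left point and a right point. We compare edges by the height at which they cross $\ell$; there are no ties. A point is *below* (or *on*) an edge $e$ if it is below (or on) the line through $e$, and $\operatorname{below}(e)$ collects the points of $S$ below $e$. For such a point $p$, the edge $\operatorname{pivot}(e,p)$ is obtained by putting $p$ in place of the endpoint of $e$ on its side of $\ell$.

Both processes in Figure 1 lead from an arbitrary starting edge to the lowest edge. Their sequences of pivots have the same distribution.

```
while below(e) ≠ ∅ do            while below(e) ≠ ∅ do
    p ←random below(e);              p ←random S;
    e ← pivot(e,p);                  if p ∈ below(e) then e ← pivot(e,p);
```

*Figure 1: The fast process (left) and the slow process (right). All draws are uniform.*

These processes are due to Gärtner, Tschirschnitz, Welzl, Solymosi and Valtr [3], who showed that the fast one describes the RANDOM-EDGE simplex algorithm on simple $(n-2)$-polytopes with $n$ facets. Their main theorem bounds the expected number of pivots by $O((\log n)(1+\log m))$.

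Their proof constructs balanced lines as milestones, cuts the process into phases at the milestones, and cuts the phases into strokes. A case analysis and a coupling with a Markov chain then give at most $310\log_2 n$ expected pivots per phase. Tschirschnitz [6] and Milatz [4] carried this scheme over to abstract grid orientations.

Here we prove the bound $12H_n(1+H_m)$, where $H_n=1+\frac12+\dots+\frac1n$, without milestones, phases, strokes or coupling. We give each pivot a weight. A telescoping product shows that the average weight is at least $\frac16$. The total weight is then bounded by the argument for the one-dimensional process, and the two logarithms appear as two harmonic sums.

The geometric input is not new. The observation behind Claim 2 is used in [3], and an abstract form of it is [4, Lemma 1(c)]. Its consequence (1) is essentially the lemma on refined out-degrees of Felsner, Gärtner and Tschirschnitz [1]. The idea that an endpoint is likely to stay when few points can displace it also comes from [3]. To our knowledge, the weights and the way they are summed are new. We prove everything needed for Theorems 1–3 from scratch.

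## 2 Upper Bounds

**Warm-up.** In dimension one, the process starts at some integer in $\{0,\dots,n\}$ and jumps from $i\geq 1$ to a uniformly random element of $\{0,\dots,i-1\}$. Let $\pi_i$ be the probability that it visits $i$, and fix $r\ge1$. For $i\ge r$, the probability that $i$ is the last visited number that is at least $r$ equals $\pi_i\, r/i$. These events are disjoint, so $\sum_{i\ge r}\pi_i/i\le 1/r$. Summing over $r$ bounds the expected number of jumps, $\sum_{i\ge1}\pi_i$, by $H_n$. We will repeat this computation in the plane.

**Weights.** Let $L(e)$ and $R(e)$ be the numbers of left and right points below $e$, and let $d(e)=L(e)+R(e)$. A point is below $e$ exactly if exchanging it for the endpoint on its side gives a lower edge. Hence the edges through a fixed left point, listed from bottom to top, have $R=0,1,\dots,n_{\mathrm R}-1$. The symmetric statement holds for $L$ and a fixed right point.

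Consider a pivot that produces the edge $e$. Its *rank* $k$ is $R(e)$ if it keeps the left endpoint, and $L(e)$ if it keeps the right one. Its *weight* is
$$\frac{k+1}{d(e)+1}.$$
Let $N$ be the number of pivots and $W$ their total weight. Since heights decrease, $N<n_{\mathrm L}n_{\mathrm R}$. We write $k_s$ and $\omega_s$ for the rank and weight of the $s$th pivot, and $d_s$ for the value of $d$ after $s$ pivots.

**Claim 1.** $\mathrm E(N)\le 6\,\mathrm E(W)$.

*Proof.* The $d=L+R\ge 1$ pivots available at an edge have ranks $0,\dots,L-1$ and $0,\dots,R-1$. The geometric mean of their values $k+1$ is therefore
$$(L!\,R!)^{1/d}\ \ge\ \frac{(d!)^{1/d}}{2}\ \ge\ \frac{d+1}{6},$$
by $\binom dL\le 2^d$ and $(d+1)^d/d!=\prod_{t=1}^d(1+1/t)^t\le 3^d$. Thus every term of
$$\sum_{s=1}^N\ln\frac{6(k_s+1)}{d_{s-1}+1}$$
has nonnegative expectation given the preceding pivots. Since $d_N=0$, replacing each $d_{s-1}$ by $d_s$ can only increase the sum. With $\ln x\le x-1$ we get
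$$0\ \le\ \mathrm E\Big(\sum_{s=1}^N\ln(6\omega_s)\Big)\ \le\ 6\,\mathrm E(W)-\mathrm E(N).\qquad\square$$

To bound $\mathrm E(W)$, we need one geometric fact.

**Claim 2.** *If $f$ is lower than $e$ and $R(f)\ge R(e)$, then every left point on or below $f$ is below $e$.*

*Proof.* Two distinct lines meet at most once, so on one side of $\ell$ all points on or below $f$ are below $e$. If this were the right side, we would have $R(e)\ge R(f)+1$. $\square$

**Analysis of a Single Rank.** Fix $k$ with $0\le k<n_{\mathrm R}$. We bound the expected total weight of the pivots of rank $k$ that keep the left endpoint.

Every left point lies on exactly one edge with $R=k$. List these edges from bottom to top as $f_0,\dots,f_{n_{\mathrm L}-1}$, and let $a_i$ be the left endpoint of $f_i$. By Claim 2, $a_h$ is below $f_i$ if $h<i$. If $h>i$, it is not, since Claim 2 would then put it below its own edge $f_h$. Hence
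$$\text{the left points below } f_i \text{ are exactly } a_0,\dots,a_{i-1}. \tag{1}$$
In particular, a pivot that keeps $a_i$ and produces $f_i$ has weight
$$w_i=\frac{k+1}{k+1+i}.$$

A *drop of index $i$* is a pivot that keeps $a_i$ and leads from an edge higher than $f_i$ to an edge not higher than $f_i$. Once the current edge is not higher than $f_i$, only drops of index less than $i$ are possible. So the indices of the drops form a decreasing sequence, which will play the role of the one-dimensional process.

**Claim 3.** *Let $1\le r\le i$. Given that a drop of index $i$ occurs, with probability at least $w_i\,r/i$ there is no later drop of index $r$ or more.*

*Proof.* Generate the pivots by the slow process, and keep drawing points after it has stopped. Let $a_h$ be the first point of $U=\{a_0,\dots,a_{i-1}\}$ drawn after the given drop. Let $V$ be the set of the $k+1$ right points $b$ for which $\{a_h,b\}$ is not higher than $f_h$. With probability
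$$\frac ri\cdot\frac{k+1}{k+1+i},$$
we have $h<r$, and the next point drawn from $U\cup V$ lies in $V$. Suppose that this happens.

No further drop occurs before $a_h$ is drawn, because no point of $U$ is an endpoint until then. It now suffices to show that, from this draw on, $a_h$ is the left endpoint for as long as the current edge is higher than $f_h$. Indeed, all further drops then have index at most $h<r$.

*The point $a_h$ enters.* When it is drawn, the current edge $e$ has a left endpoint $a_g$ with $g\ge i$. This edge is not higher than $f_i$, hence not higher than $f_g$, and so $R(e)\le k$. If $e$ is higher than $f_h$, then $a_h$ is below $e$ by Claim 2.

*The point $a_h$ stays.* While the current edge passes through $a_h$ and is higher than $f_h$, it has $R>k$. It is also lower than $f_i$, so by Claim 2 and (1), all left points below it are in $U$. Thus $a_h$ cannot be replaced at such an edge before the point of $V$ is drawn. After that draw, the current edge is not higher than $f_h$. $\square$

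Let $\pi_i$ be the probability that a drop of index $i$ occurs. For fixed $r\ge1$, the events "the last drop of index at least $r$ has index $i$" are disjoint. Claim 3 therefore gives
$$\sum_{i\ge r}\frac{\pi_iw_i}{i}\ \le\ \frac1r. \tag{2}$$
Summing over $1\le r<n_{\mathrm L}$ and adding $\pi_0w_0\le1$, we obtain $\sum_i\pi_iw_i\le 1+H_{n_{\mathrm L}}$.

A drop of index $i$ is equally likely to produce each of the $k+1$ lowest edges through $a_i$. The pivots of rank $k$ that keep $a_i$ are exactly the drops of index $i$ that produce $f_i$. So the pivots of rank $k$ that keep the left endpoint have expected total weight
$$\sum_i\frac{\pi_i}{k+1}\,w_i\ \le\ \frac{1+H_{n_{\mathrm L}}}{k+1}. \tag{3}$$
Now sum over $k$, and argue in the same way with left and right exchanged:
$$\mathrm E(W)\ \le\ H_{n_{\mathrm R}}(1+H_{n_{\mathrm L}})+H_{n_{\mathrm L}}(1+H_{n_{\mathrm R}})\ \le\ 2H_n(1+H_m).$$
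Together with Claim 1, this proves the main theorem.

**Theorem 1.** *For one line and $n$ points in general position in the plane, with $m\geq 1$ points on the smaller side, and for every starting edge, the expected number of pivots of the fast process is at most*
$$12H_n(1+H_m)=O((\log n)(1+\log m))=O(\log^2n).$$

**The Slow Process.** The linear bound of [3] also follows from (2). At an edge $e$ with $d(e)\ge1$, the slow process waits an expected number of $n/d(e)\le 2n/\sqrt{d(e)+1}$ iterations for the next pivot. Its expected number of iterations is therefore at most $2nZ$, where
$$Z=\mathrm E\Big(\sum_{s=0}^N\frac1{\sqrt{d_s+1}}\Big).$$

**Claim 4.** *$Z$ is bounded by an absolute constant.*

*Proof.* Sum (2) over $r\le k+1$ only. Since $w_i\le\min\{1,(k+1)/i\}$ for $i\geq 1$, this yields $\sum_i\pi_iw_i^2\le 1+H_{k+1}$. As in (3), it follows that
$$\mathrm E\Big(\sum_{s=1}^N\frac{\omega_s^2}{\sqrt{k_s+1}}\Big)\ \le\ C:=2\sum_{k\ge0}\frac{1+H_{k+1}}{(k+1)^{3/2}}\ <\ \infty .$$
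Using $\sqrt x\le\frac18+8^3x^2$, we have
$$\frac1{\sqrt{d_s+1}}=\frac{\sqrt{\omega_s}}{\sqrt{k_s+1}}\ \le\ \frac1{8\sqrt{k_s+1}}+\frac{8^3\,\omega_s^2}{\sqrt{k_s+1}}\qquad(1\le s\le N).$$
The average of $1/\sqrt{k+1}$ over the pivots available at an edge is at most $2(\sqrt L+\sqrt R)/d\le 4/\sqrt{d+1}$. Summing over $s$ and taking expectations gives $Z\le 1+Z/2+8^3C$, and $Z$ is finite. $\square$

Conversely, an endpoint of the lowest edge that is missing from the starting edge has to be drawn, which takes $n$ iterations on average.

**Theorem 2.** *In the setting of Theorem 1, if the starting edge is not the lowest edge, the slow process makes $\Theta(n)$ iterations in expectation.*

**Grid Orientations.** The proof of Theorem 1 also gives Milatz's extension [4]. Form the grid graph whose nodes are our edges, two nodes being adjacent if they share a point. Orient it so that every nonempty subgrid has a unique sink, a subgrid being induced by a set of left points and a set of right points. Such an orientation of a two-dimensional grid is acyclic ([2]; see [4, Lemma 1(e)]). So we can choose distinct heights that decrease along the arcs. Call $p$ below $e$ if an arc leaving $e$ brings in $p$.

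Only the first sentence in the proof of Claim 2 needs a new argument. If it failed, there would be a node $g$ whose two points are on or below $f$, but not below $e$. Then $e$ is the sink of the subgrid spanned by $e$ and $g$, so $e$ is not higher than $g$. Also, $f$ is a source of the subgrid spanned by $f$ and $g$. A grid of size at most $2\times2$ has as many sources as sinks, so $f$ is the only source, and $g$ is not higher than $f$. This contradicts the assumption that $f$ is lower than $e$.

## 3 A Lower Bound

The order $\log^2n$ is shown to be tight in [3], with leading term $\frac14\ln^2n$. For completeness we give a short example. It imitates an abstract grid orientation of Milatz [5, Theorem 3], with clusters along a convex curve in place of his random permutations. The final computation is his.

Let $n$ be large, $t=\lceil\ln n\rceil$ and $M=\lfloor n/(t^2+2)\rfloor$. For $1\le i\le M$, put $\gamma(i)=\lfloor t\ln i\rfloor\in\{0,\dots,t^2\}$. Let $\ell$ be the $y$-axis. Choose points $c_0,\dots,c_{t^2}$ from right to left on the curve $y=1/x$, $x>0$. Their tangents meet the line $x=-1$ in points $u_0,\dots,u_{t^2}$, ordered from bottom to top. By strict convexity, $c_g$ is below the line through $u_g$ and $c_{g'}$ whenever $g'\ne g$.

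Place the left points $p_1,\dots,p_M$ from bottom to top on $x=-1$, with $p_i$ close to $u_{\gamma(i)}$. Split the other $n-M$ points into clusters $C_0,\dots,C_{t^2}$ of at least $M$ points each, with $C_g$ close to $c_g$. Then, even after a small perturbation into general position, every edge $\{p_i,q\}$ has two properties:

(i) the left points below it are $p_1,\dots,p_{i-1}$;

(ii) if $q\notin C_{\gamma(i)}$, then all of $C_{\gamma(i)}$ is below it.

Start at an edge through $p_M$. By (i), the first of $p_1,\dots,p_i$ to become an endpoint is uniform among them, for every $i<M$. So $p_i$ is visited with probability $1/i$. Call this visit *bad* if the right endpoint is in $C_{\gamma(i)}$ when $p_i$ enters.

Whatever the right endpoint is, the successor of $p_{j+1}$ is uniform among $p_1,\dots,p_j$. At most $1+j/t$ of the indices $1,\dots,j$ share a value of $\gamma$, since the ratio of two such indices exceeds $\exp(-1/t)\ge 1-1/t$. Allowing one bad visit for the successor of $p_M$, the expected number of bad visits is at most
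$$1+\sum_{j=1}^{M-2}\frac1{j+1}\Big(\frac1j+\frac1t\Big)\ \le\ 3 .$$

By (ii), a visit to $p_i$ that is not bad begins with $R\ge M$. Fix $k<M$, and consider $p_1,\dots,p_{i-1}$ together with the right endpoints of the $k+1$ lowest edges through $p_i$. These $k+i$ points remain below the current edge until one of them is chosen. So the visit includes a pivot of rank $k$ that keeps $p_i$ with probability $1/(k+i)$. Since $\sum_{k<M}1/(k+i)\ge\ln(M/i)$, we conclude that
$$\mathrm E(N)\ \ge\ \sum_{i=1}^{M-1}\frac{\ln(M/i)}{i}-3\ln M\ \ge\ \int_1^M\frac{\ln(M/x)}{x}\,dx-3\ln M\ =\ \frac12\ln^2M-3\ln M .$$
Finally, $\ln M=\ln n-O(\log\log n)$.

**Theorem 3.** *As $n\to\infty$, there are configurations of one line and $n$ points in general position in the plane, with a starting edge, on which the expected number of pivots of the fast process is at least $\left(\frac12-o(1)\right)\ln^2n$.*
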